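\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cplus}{{\mathbb C^+}}
\newcommand{\cU}{\mathcal U}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\fD}{\mathfrak D}
\newcommand{\tphi}{\widetilde\varphi}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bbm}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\sbm}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}

\begin{document}

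\title[Lower bounds for de Branges-Rovnyak realizations]
{Sharp lower bounds for the trajectories of de Branges-Rovnyak
realizations on the right half-plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when the controllable energy-preserving de Branges-Rovnyak
realization of an operator Schur function on the right half-plane satisfies
a bound $\|x(0)\|\le M(\tau)\|x(\tau)\|$ for all initial states and inputs.
This is the same as invariance of the state space under right shifts. For
matrix functions with strictly contractive values, the criterion consists of
an entropy bound and a Muckenhoupt condition on a vertical line. If there are
$n$ outputs and $M(1)\le e^L$ with $L\ge1$, then
$\log M(\tau)\le 9L\min\{\tau,\sqrt{n\tau}\}$ for $\tau\ge1$. We construct
examples which attain this bound up to an absolute factor, for every $n$ and
every $L\ge13$. For scalar functions we find the limit of
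$\tau^{-1/2}\log M(\tau)$ when $M$ is finite, and we determine exactly when the
formula of Ball, Kurula, Staffans and Zwart for the domain of the main operator
is valid.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The theory of de Branges and Rovnyak \cite{dBR} attaches a canonical linear
system to every Schur function $\phi$ on the unit disk. Write
$\widetilde\phi(z)=\phi(\overline z)^*$. The state space $\mathrm H_c$ has the
reproducing kernel
$(1-\widetilde\phi(z)\widetilde\phi(w)^*)/(1-z\overline w)$, and the connecting
operator $\mathbf U_c$ is a controllable isometry. For scalar $\phi$ these
systems fall into two classes, as the following classical theorem shows; see
\cite[Ch.~IV--V]{Sa94} and \cite[Thm~1.5]{BKSZ}.

\begin{thm}\label{T:disk}
For a scalar Schur function $\phi$ on the disk with $|\phi(0)|<1$, the
following are equivalent:
\begin{enumerate}
\item The isometry $\mathbf U_c$ is not unitary.
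\item The function $\log(1-|\phi|^2)$ is integrable on the unit circle.
\item The function $\widetilde\phi$ belongs to $\mathrm H_c$.
\item The space $\mathrm H_c$ is invariant under multiplication by $z$.
\end{enumerate}
\end{thm}

Ball, Kurula, Staffans and Zwart \cite{BKSZ} constructed the corresponding
model in continuous time. Let $\cU$ and $\cY$ be separable Hilbert spaces, let
$\varphi$ belong to the Schur class $\cS(\cplus;\cU,\cY)$ of the right
half-plane, and put $\tphi(\mu)=\varphi(\overline\mu)^*$. Their state space
$\cH_c$ has the kernel
\[
 K_c(\mu,\lambda)=\frac{1-\tphi(\mu)\tphi(\lambda)^*}{\mu+\overline\lambda},
\]
and their system node is the closed linear extension of
\[
 \bbm{K_c(\cdot,\overline\lambda)u\\u}\mapsto
 \bbm{\lambda K_c(\cdot,\overline\lambda)u\\ \varphi(\lambda)u},
 \qquad \lambda\in\cplus,\ u\in\cU .
\]
We call it \emph{the model}. Up to unitary similarity it is the only
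controllable energy-preserving realization of $\varphi$. Its generalized
trajectories satisfy
\begin{equation}\label{eq:balance}
 \|x(\tau)\|^2=\|x(0)\|^2+\int_0^\tau\big(\|u(t)\|^2-\|y(t)\|^2\big)\ud t .
\end{equation}

The equivalence of assertions 1 and 2 in Theorem \ref{T:disk} carries over. For
scalar $\varphi$, set
\begin{equation}\label{eq:h}
 h(\omega):=-\log\big(1-|\varphi(i\omega)|^2\big),\qquad\omega\in\R .
\end{equation}
By \cite[Thm~4.17]{BKSZ} and Szeg\H o's theorem, the model is conservative if
and only if $\int h(\omega)(1+\omega^2)^{-1}\ud\omega=\infty$. It is also shown
in \cite[\S4.4]{BKSZ} that the main operator $A_c$ of the model satisfies
\begin{equation}\label{eq:dom}
 \dom A_c\subset\cD:=\{x\in\cH_c\mid \exists y\in\cY:\
 \mu\mapsto\mu x(\mu)+\tphi(\mu)y\in\cH_c\},
\end{equation}
with equality when the model is conservative.

Here we determine how far these results can be extended in the direction of
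assertions 3 and 4. Assertion 3 turns out to govern equality in \eqref{eq:dom}.
Assertion 4, which is our main subject, becomes a limit on controllability. Let
$M(\tau)$ be the smallest constant $M\ge1$ such that
\begin{equation}\label{eq:M}
 \|x(0)\|\le M\,\|x(\tau)\|
\end{equation}
for all $x(0)\in\cH_c$ and all inputs $u\in L^2(0,\tau;\cU)$. Here and below,
the smallest constant is $\infty$ if there is no finite one. Thus no input can
reduce the stored energy by more than the factor $M(\tau)^2$ in time $\tau$. We
shall see in Lemma \ref{L:M} that $M(\tau)$ is also the best bound, not less
than one, for the right shift $x\mapsto e^{-\tau\mu}x$ on $\cH_c$.

Two quantities decide whether $M(\tau)$ is finite. First, let $N(\alpha)\ge1$
be the smallest bound for multiplication by
$(\overline\alpha-\mu)/(\alpha+\mu)$ on $\cH_c$, and put
\[
 N_\beta:=\sup_{\omega\in\R}N(\beta+i\omega),\qquad\beta>0 .
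\]
By \cite[Prop.~6.3]{BKSZ}, the condition $N(\alpha)<\infty$ is assertion 4 for
the Cayley transform of the model with parameter $\alpha$. Second, let
$R_\beta\ge1$ be the smallest bound for the Riesz projection in $L^2$ with the
weight $\omega\mapsto W(\beta+i\omega)$, where
\[
 W(\mu):=\bbm{1&\varphi(\mu)^*\\ \varphi(\mu)&1};
\]
see \eqref{eq:R}. The following theorem is proved in Section \ref{S:crit}.

\begin{thm}\label{T:crit}
For $\varphi\in\cS(\cplus;\cU,\cY)$ the following are equivalent:
\begin{enumerate}
\item $M(\tau)<\infty$ for some, or equivalently for all, $\tau>0$.
\item $e^{-\tau\mu}\cH_c\subset\cH_c$ for some, or equivalently for all,
$\tau>0$.
\item $N_\beta<\infty$ and $R_\beta<\infty$ for some $\beta>0$.
\end{enumerate}
More precisely, for all $\beta,\tau>0$,
\begin{gather}
 M(\tau)\le 9R_\beta N_\beta\,e^{\beta\tau},\label{eq:suff}\\
 R_\beta^2\le\frac{M(\tau)^2}{1-e^{-2\beta\tau}},\qquad
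 N_\beta\le3\beta\int_0^\infty e^{-\beta t}M(t)\ud t .\label{eq:nec}
\end{gather}
\end{thm}

Now let $\cU$ and $\cY$ be finite-dimensional. After removing a constant
unitary summand, which does not affect $M$, we may assume that
$\|\varphi(1)\|<1$. Writing $P[\,\cdot\,]$ for the Poisson integral, define the
\emph{entropy function}
\begin{equation}\label{eq:K}
\begin{aligned}
 \cK(\lambda)&:=\log\det\big(1-\varphi(\lambda)\varphi(\lambda)^*\big)
   -P\big[\log\det(1-\varphi\varphi^*)\big](\lambda),\\
 \cK_\sigma&:=\sup_{\omega\in\R}\cK(\sigma+i\omega).
\end{aligned}
\end{equation}
The criterion can then be read off from $\varphi$.

\begin{thm}\label{T:matrix}
Let $\varphi$ be a matrix Schur function with $\|\varphi(1)\|<1$. Then $M$ is
finite if and only if the following two conditions both hold:
\begin{gather}
 \cK_1<\infty,\label{eq:ent}\\
 \sup_I\bigg\|\Big(\frac1{|I|}\int_IW(1+i\omega)\ud\omega\Big)^{1/2}
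 \Big(\frac1{|I|}\int_IW(1+i\omega)^{-1}\ud\omega\Big)^{1/2}\bigg\|<\infty,
 \label{eq:A2}
\end{gather}
where $I$ ranges over the bounded intervals. Neither condition implies the
other, even for scalar $\varphi$.
\end{thm}

Iteration of \eqref{eq:M} gives an exponential lower bound for $\|x(\tau)\|$.
With finitely many outputs much more is true. The next theorem gives the
optimal dependence on the time and on the number of outputs.

\begin{thm}\label{T:speed}
Let $n\ge1$ be an integer.
\begin{enumerate}
\item Suppose that $\dim\cY=n$, that $\cU$ is any separable Hilbert space, and
that $M(1)\le e^L$ with $L\ge1$. Then every trajectory of the model satisfies
\[
 \|x(\tau)\|\ge\exp\big(-9L\min\{\tau,\sqrt{n\tau}\}\big)\,\|x(0)\|,
 \qquad\tau\ge1 .
\]
\item For every $L\ge13$ there is an $n\times n$ Schur function with
$M(1)\le e^L$ and
\[
 M(\tau)\ge\exp\big(cL\min\{\tau,\sqrt{n\tau}\}\big),\qquad\tau\ge1,
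\]
where $c>0$ is an absolute constant.
\end{enumerate}
\end{thm}

Section \ref{S:finite} contains the proofs of Theorem \ref{T:speed} and of the
equivalence in Theorem \ref{T:matrix}. In Section \ref{S:scalar} we return to
scalar functions and show that the half-plane versions of assertions 1, 3
and 4 in Theorem \ref{T:disk} are three different conditions.

\begin{thm}\label{T:scalar}
Let $\varphi$ be a scalar Schur function on $\cplus$ with $|\varphi(1)|<1$, and
let $h$ be given by \eqref{eq:h}.
\begin{enumerate}
\item If $M$ is finite, then so is
$\kappa:=\lim_{\sigma\downarrow0}\sigma\cK_\sigma$, and
\[
 \lim_{\tau\to\infty}\frac{\log M(\tau)}{\sqrt\tau}=\sqrt{2\kappa}.
\]
Every value $\kappa\in[0,\infty)$ occurs.
\item We have $\tphi\in\cH_c$ if and only if $\int h\ud\omega<\infty$. Equality
holds in \eqref{eq:dom} if and only if either $\int h\ud\omega<\infty$ or the
model is conservative.
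\item If $\tphi\in\cH_c$ then $M$ is finite, and if $M$ is finite then the
model is not conservative. Neither implication can be reversed. There is even a
$\varphi$ with $\sup_{\alpha\in\cplus}N(\alpha)<\infty$ and $M(\tau)=\infty$
for all $\tau>0$.
\end{enumerate}
\end{thm}

The closest earlier work concerns multipliers of scalar de Branges-Rovnyak
spaces on the disk, where $e^{-\tau\mu}$ becomes an atomic singular inner
function. Lotto and Sarason \cite{LS} characterized multipliers by the
boundedness of two products of Hankel operators. Sarason \cite{Sa86} and Davis
and McCarthy \cite{DM} used Muckenhoupt conditions on the boundary to describe
when \emph{every} bounded analytic function is a multiplier. See \cite{MS} for
a recent account. We know of no earlier function-theoretic criterion for the
multiplier $e^{-\tau\mu}$, even in the scalar case. Assertion 4 of Theorem
\ref{T:disk} was extended to spaces of finite rank by Aleman and Malman
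\cite{AM}. The continuation \cite{BKS} of \cite{BKSZ} constructs a conservative
model and is concerned with different questions.

The exponent $1/2$ in Theorem \ref{T:speed} is familiar from the disk. The
universal multiplier theorem of \cite{DM}, together with the closed graph
theorem, shows that under the conditions of Theorem \ref{T:disk} the multiplier
norm of $z^k$ is $\exp o(\sqrt k)$. Thus the discrete-time counterpart of the
limit in Theorem \ref{T:scalar} is always zero, in contrast to the limit itself.

Several of our tools come from elsewhere. The weight $W$ is that of Pavlov's
form of the functional model; see \cite{NV}. In terms of $W$, finiteness of $M$
means that the past and a \emph{bounded} part of the future lie at a positive
angle. Hence Theorem \ref{T:matrix} is a finite-horizon counterpart of the
theorems of Helson and Szeg\H o \cite{HS} and of Treil and Volberg \cite{TV},
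and it uses the latter. The scalar entropy function was introduced by Bessonov
and Denisov \cite{BD}. The use of Plancherel's theorem in Lemma \ref{L:mean}
follows the usual proof of the Gearhart-Pr\"uss theorem.

\medskip\noindent\textbf{Notation.}
\smallskip

\noindent
\begin{tabular}{@{}lp{0.8\textwidth}}
$\cE$ & The orthogonal sum $\sbm{\cU\\ \cY}$.\\
$\widehat f$ & The bilateral Laplace transform
 $\widehat f(s)=\int_\R e^{-st}f(t)\ud t$.\\
$\pi_t$ & Multiplication by the indicator function of $(-\infty,t)$.\\
$L^2_-$ & The functions in $L^2(\R;\cE)$ which vanish on $(0,\infty)$.\\
$\fD$ & The contraction $L^2(\R;\cU)\to L^2(\R;\cY)$ with symbol
 $\varphi(i\omega)$. It is causal: $\pi_t\fD=\pi_t\fD\pi_t$.\\
$T_m$ & Multiplication by $m$ between Hardy spaces $H^2$ over $\cplus$.\\
$P[g](\lambda)$ & The integral of the boundary function $g$ against
 $\pi^{-1}\re\lambda\,|\lambda-i\omega|^{-2}\ud\omega$.
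\end{tabular}

\section{Stored energy and the weight $W$}\label{S:energy}

In this section we express $M$, $N$ and $R$ through one family of seminorms. No
restriction is placed on the dimensions of $\cU$ and $\cY$.

\subsection{Truncations and right shifts}

The function $W$ satisfies $0\le W\le2$ and is the Poisson integral of its
boundary values. For $\beta\ge0$ and $f\in L^2(\R;\cE)$, put
\[
 [f]_\beta^2:=\frac1{2\pi}\int_\R
 \big(W(\beta+i\omega)\widehat f(i\omega),\widehat f(i\omega)\big)\ud\omega,
 \qquad [f]:=[f]_0 .
\]
These seminorms are continuous on $L^2$ and translation invariant. We write
$[f,g]$ for the semi-inner product that belongs to $[\,\cdot\,]$. In the time
domain the Riesz projection is $\pi_0$, so $R_\beta$ is the smallest constant
$R\ge1$ with
\begin{equation}\label{eq:R}
 [\pi_tf]_\beta\le R\,[f]_\beta,\qquad f\in L^2(\R;\cE),\ t\in\R .
\end{equation}

The net energy supplied by $u\in L^2(\R;\cU)$ up to time $t$ is
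\[
 E_u(t):=\|\pi_tu\|^2-\|\pi_t\fD u\|^2 .
\]
For $f=\sbm{u\\v}$ we have $[f]^2=\|u\|^2+\|v\|^2+2\re(\fD u,v)$. Causality
therefore gives
\begin{equation}\label{eq:split}
 [\pi_tf]^2=E_u(t)+\|\pi_t(v+\fD u)\|^2 .
\end{equation}

Put $\Delta:=1-T_{\tphi}T_{\tphi}^*$. Reflection of time replaces the symbol
$\varphi(i\omega)$ by $\varphi(-i\omega)=\tphi(i\omega)^*$. Hence
\begin{equation}\label{eq:refl}
 E_u(t)=(\Delta\widehat w,\widehat w)_{H^2},\qquad w(r):=u(t-r),\quad r>0 .
\end{equation}
By \cite[Thm~2.4]{BKSZ}, $\cH_c$ is the range of $\Delta^{1/2}$ with the range
norm. By Douglas' lemma, a scalar $m\in H^\infty(\cplus)$ therefore multiplies
$\cH_c$ into itself with norm at most $M$ if and only if
\begin{equation}\label{eq:douglas}
 T_m\Delta T_m^*\le M^2\Delta .
\end{equation}

\begin{lem}\label{L:M}
For $\tau>0$ and $1\le M<\infty$, the following are equivalent:
\begin{enumerate}
\item Every trajectory of the model satisfies \eqref{eq:M}.
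\item $E_u(0)\le M^2E_u(\tau)$ for all $u\in L^2(\R;\cU)$.
\item $[\pi_0f]\le M[\pi_\tau f]$ for all $f\in L^2(\R;\cE)$.
\item Multiplication by $e^{-\tau\mu}$ maps $\cH_c$ into itself with norm at
most $M$.
\end{enumerate}
Moreover, $M(\cdot)$ is nondecreasing and
\begin{equation}\label{eq:submult}
 M(t)\le M(\tau)^{\lceil t/\tau\rceil},\qquad t,\tau>0 .
\end{equation}
\end{lem}

\begin{proof}
We use standard facts on passive system nodes from \cite[Ch.~4, 9, 11]{St}. If
the support of $u$ is bounded to the left, then the trajectory which starts
from rest has output $\fD u$, and \eqref{eq:balance} gives
$\|x(t)\|^2=E_u(t)$. Such inputs are dense in $L^2(\R;\cU)$, and the resulting
states $x(0)$ are dense in $\cH_c$ by controllability. The input on $(0,\tau)$
is arbitrary, and $x(\tau)$ depends continuously on $x(0)$. Thus assertions 1
and 2 are equivalent.

The last term in \eqref{eq:split} is nondecreasing in $t$ and vanishes for
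$v=-\fD u$. Thus assertions 2 and 3 are equivalent. By \eqref{eq:refl},
assertion 2 is \eqref{eq:douglas} for $m=e^{-\tau\mu}$, which is assertion 4.

Monotonicity follows by applying assertion 3 to $\pi_sf$ with $0<s<\tau$.
Iteration and translation invariance then give \eqref{eq:submult}.
\end{proof}

\begin{lem}\label{L:abel}
If $\beta>0$ and the support of $f\in L^2(\R;\cE)$ is bounded to the left, then
\[
 2\beta\int_\R e^{-2\beta t}[\pi_tf]^2\ud t=[e^{-\beta\cdot}f]_\beta^2 .
\]
\end{lem}

\begin{proof}
Let $f=\sbm{u\\v}$. By causality, $[\pi_tf]^2=\int_{-\infty}^tp(r)\ud r$, where
\[
 p(r)=\|u(r)\|^2+\|v(r)\|^2+2\re\big((\fD u)(r),v(r)\big).
\]
By Fubini's theorem the left-hand side equals $\int e^{-2\beta r}p(r)\ud r$.
The Fourier transform of $e^{-\beta\cdot}\fD u$ is
$\varphi(\beta+i\omega)\widehat u(\beta+i\omega)$, so Plancherel's theorem
gives the claim.
\end{proof}

\subsection{The Cayley-transformed shifts}

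For $\lambda\in\cplus$, the function
$b_\lambda(s):=(\overline\lambda+s)/(\lambda-s)$ is inner in the left
half-plane. Let $V_\lambda$ be the isometry on functions supported in
$(-\infty,0]$ which has the symbol $b_\lambda$. Its adjoint is the causal
operator with symbol $1/b_\lambda$, followed by $\pi_0$. The operator
$\Pi_\lambda:=1-V_\lambda V_\lambda^*$ is the orthogonal projection of $L^2_-$
onto $k_\lambda\cE$, where $k_\lambda(t):=\sqrt{2\re\lambda}\,e^{\lambda t}$
for $t<0$. The Poisson formula gives
\begin{equation}\label{eq:kernel}
 [k_\lambda\xi]^2=(W(\lambda)\xi,\xi),\qquad\xi\in\cE .
\end{equation}

\begin{lem}\label{L:N}
For $\lambda\in\cplus$ and $1\le N<\infty$, the following are equivalent:
\begin{enumerate}
\item $N(\lambda)\le N$.
\item $[V_\lambda^*f]\le N[f]$ for all $f\in L^2_-$.
\item $[\Pi_\lambda f]\le N[f]$ for all $f\in L^2_-$.
\end{enumerate}
\end{lem}

\begin{proof}
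By causality, $V_\lambda^*$ commutes with $\pi_0\fD$. For
$f=\sbm{u\\v}\in L^2_-$, formula \eqref{eq:split} thus gives
\[
 [V_\lambda^*f]^2=E_{V_\lambda^*u}(0)+\|V_\lambda^*(v+\pi_0\fD u)\|^2 .
\]
Since $V_\lambda^*$ is a contraction and we may take $v=-\pi_0\fD u$,
assertion 2 holds if and only if $E_{V_\lambda^*u}(0)\le N^2E_u(0)$ for all
$u$. By \eqref{eq:refl}, this is \eqref{eq:douglas} for
$m(\mu)=b_\lambda(-\mu)$, which is assertion 1.

As $|b_\lambda|=1$ on $i\R$, we have $[V_\lambda^*f]=[(1-\Pi_\lambda)f]$.
Minimization of $[g+cg']$ over $c\in\C$ shows that assertion 3 is equivalent to
\[
 |[g,g']|^2\le(1-N^{-2})[g]^2[g']^2,\qquad
 g\in\operatorname{im}\Pi_\lambda,\ g'\in\ker\Pi_\lambda .
\]
This condition is symmetric in $\Pi_\lambda$ and $1-\Pi_\lambda$, so
assertions 2 and 3 are equivalent.
\end{proof}

For $f\in L^2_-$ and $t\ge0$, let $S_tf:=\pi_0\big(f(\cdot-t)\big)$. Then
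$[S_tf]=[\pi_{-t}f]$. The function
\begin{equation}\label{eq:g}
 g_\lambda:=\int_0^\infty e^{-\overline\lambda t}S_tf\ud t
\end{equation}
is obtained by applying $\pi_0$ to the function with transform
$\widehat f(s)/(\overline\lambda+s)$. We use this to show that $N_\beta$
controls the past in the mean.

\begin{lem}\label{L:mean}
If $N_\beta<\infty$, then
\[
 2\beta\int_0^\infty e^{-2\beta t}[\pi_{-t}f]^2\ud t\le N_\beta^2\,[f]^2,
 \qquad f\in L^2_- .
\]
\end{lem}

\begin{proof}
Let $\lambda=\beta+i\omega$, and let $f_\lambda\in L^2_-$ have the transform
$\widehat f(s)/(\lambda-s)$. Then $g_\lambda=V_\lambda^*f_\lambda$, so
$[g_\lambda]\le N_\beta[f_\lambda]$ by Lemma \ref{L:N}. Plancherel's theorem in
the Hilbert space generated by $[\,\cdot\,]$ gives
\[
 2\beta\int_0^\infty e^{-2\beta t}[S_tf]^2\ud t
 =\frac\beta\pi\int_\R[g_\lambda]^2\ud\omega
 \le N_\beta^2\,\frac\beta\pi\int_\R[f_\lambda]^2\ud\omega
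 =N_\beta^2\,[f]^2 .
\]
The last step uses $\frac\beta\pi\int|\lambda-i\xi|^{-2}\ud\omega=1$ for every
real $\xi$.
\end{proof}

\section{The criterion for operator-valued Schur functions}\label{S:crit}

The remaining task is to pass from the mean estimate in Lemma \ref{L:mean} to
an estimate at a prescribed time. This is where $R_\beta$ enters.

\begin{proof}[Proof of Theorem \ref{T:crit}]
We begin with \eqref{eq:suff}. We may assume that $N:=N_\beta$ and $R_\beta$
are finite. Let $f\in L^2_-$. The integral of $2\beta e^{-2\beta t}$ over
$[\tau,\tau+\frac1{2\beta}]$ exceeds $\frac14e^{-2\beta\tau}$. By Lemma
\ref{L:mean}, this interval contains a point $s$ with
\begin{equation}\label{eq:goodtime}
 [\pi_{-s}f]\le2Ne^{\beta\tau}[f].
\end{equation}
The function $g:=f-\pi_{-s}f$ is supported in $[-s,0]$, and
$\pi_tg=\pi_tf-\pi_{-s}f$ for $t\ge-s$. Lemmas \ref{L:abel} and \ref{L:mean},
with $e^{2\beta s}\le e\cdot e^{2\beta\tau}$, give
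\begin{align*}
 [e^{-\beta\cdot}g]_\beta
 &\le\Big(2\beta\int_0^se^{2\beta t}[\pi_{-t}f]^2\ud t+[f]^2\Big)^{1/2}
     +e^{\beta s}[\pi_{-s}f]\\
 &\le(e^{4\beta s}N^2+1)^{1/2}[f]+4Ne^{2\beta\tau}[f]
 \le7Ne^{2\beta\tau}[f].
\end{align*}
Now apply Lemma \ref{L:abel} to $\pi_{-\tau}g$ and keep only the integral over
$t>-\tau$. Together with \eqref{eq:R} this yields
\[
 e^{\beta\tau}[\pi_{-\tau}g]\le[\pi_{-\tau}e^{-\beta\cdot}g]_\beta
 \le R_\beta[e^{-\beta\cdot}g]_\beta\le7R_\beta Ne^{2\beta\tau}[f].
\]
Since $\pi_{-\tau}f=\pi_{-\tau}g+\pi_{-s}f$, we obtain from
\eqref{eq:goodtime} that $[\pi_{-\tau}f]\le9R_\beta Ne^{\beta\tau}[f]$. By
Lemma \ref{L:M} and translation invariance, this is \eqref{eq:suff}.

For \eqref{eq:nec} we may assume that $M$ is finite. If $f$ has compact
support, then
\[
 [\pi_0e^{-\beta\cdot}f]_\beta^2
 =2\beta\int_{-\infty}^0e^{-2\beta t}[\pi_tf]^2\ud t+[\pi_0f]^2
\]
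by Lemma \ref{L:abel}, while Lemma \ref{L:M} gives
\[
 (1-e^{-2\beta\tau})[\pi_0f]^2
 \le M(\tau)^2\,2\beta\int_0^\tau e^{-2\beta t}[\pi_tf]^2\ud t .
\]
A second use of Lemma \ref{L:abel} gives the bound for $R_\beta$ on compactly
supported functions, and hence on all of $L^2$.

Next let $f\in L^2_-$ and $\re\lambda=\beta$. From
$1/b_\lambda(s)=-1+2\beta/(\overline\lambda+s)$ we get
$V_\lambda^*f=-f+2\beta g_\lambda$. By \eqref{eq:g},
\[
 [V_\lambda^*f]\le\Big(1+2\beta\int_0^\infty e^{-\beta t}M(t)\ud t\Big)[f].
\]
Since $M\ge1$, the bound for $N_\beta$ follows from Lemma \ref{L:N}.

Assertions 1 and 2 are equivalent by Lemma \ref{L:M} and the closed graph
theorem. Assertion 3 implies assertion 1 by \eqref{eq:suff}. Conversely,
\eqref{eq:nec} and \eqref{eq:submult} give assertion 3 for every
$\beta>\log M(1)$.
\end{proof}

We record a consequence. Since $(1-e^{-2\sigma})^{-1}\le1+\frac1{2\sigma}$, the
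estimates \eqref{eq:suff} and \eqref{eq:nec} imply
\begin{equation}\label{eq:boot}
 \log M(\tau)\le\log\big(9M(1)\big)+\tfrac12\log\big(1+\tfrac1{2\sigma}\big)
 +\log N_\sigma+\sigma\tau,\qquad\sigma,\tau>0 .
\end{equation}

\section{Models with finitely many outputs}\label{S:finite}

\subsection{The entropy function}

In this subsection $\cU$ is finite-dimensional, $\dim\cY\le n$ with $n\ge1$,
and $\|\varphi(1)\|<1$. Then $W(\lambda)$ is invertible for all
$\lambda\in\cplus$, and $\det W=\det(1-\varphi\varphi^*)$.

We use the matrix Szeg\H o theorem \cite{HL,WM}. If $w$ is a bounded
nonnegative matrix weight on the unit circle, then the quadratic form
\[
 \xi\mapsto\inf\Big\{\int(wg,g)\ud m\Bigm| g\in H^2,\ g(0)=\xi\Big\}
\]
has determinant $\exp\int\log\det w\ud m$, where $m$ is normalized arc length.
Define the matrix $G(\lambda)$ by
\[
 (G(\lambda)\xi,\xi):=\inf\{[f]^2\mid f\in L^2_-,\
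 \Pi_\lambda f=k_\lambda\xi\}.
\]
The substitution $\widehat f=\widehat k_\lambda\cdot(g\circ b_\lambda)$ turns
the Szeg\H o theorem into
\begin{equation}\label{eq:szego}
 \log\det G(\lambda)=P[\log\det W](\lambda).
\end{equation}
By \eqref{eq:kernel} and Lemma \ref{L:N}, we have $G(\lambda)\le W(\lambda)$,
and $N(\lambda)$ is the smallest $N\ge1$ with
\begin{equation}\label{eq:NG}
 W(\lambda)\le N^2G(\lambda).
\end{equation}

\begin{lem}\label{L:entropy}
The function \eqref{eq:K} has the following properties:
\begin{enumerate}
\item $2\log N(\lambda)\le\cK(\lambda)\le2n\log N(\lambda)$ for all
$\lambda\in\cplus$.
\item If $0<\sigma\le\beta$, then $\sigma\cK_\sigma\le\beta\cK_\beta$ and
$\sigma\cK_\beta\le\beta\cK_\sigma$.
\end{enumerate}
\end{lem}

\begin{proof}
1. The matrix $Q:=W(\lambda)^{-1/2}G(\lambda)W(\lambda)^{-1/2}$ satisfies
$0\le Q\le1$. Its least eigenvalue is $N(\lambda)^{-2}$ and its determinant is
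$e^{-\cK(\lambda)}$. It thus suffices to show that $W(\lambda)-G(\lambda)$ has
rank at most $n$.

Let $\xi=\sbm{u_0\\0}$ and $g=\sbm{u\\v}\in\ker\Pi_\lambda$. Since
$\pi_0\fD(k_\lambda u_0)=k_\lambda\varphi(\lambda)u_0$, we have
\[
 [k_\lambda\xi,g]=(k_\lambda u_0,u)+(k_\lambda\varphi(\lambda)u_0,v)=0 .
\]
So the infimum which defines $(G(\lambda)\xi,\xi)$ is attained at
$k_\lambda\xi$. Hence the nonnegative matrix $W(\lambda)-G(\lambda)$ vanishes on
$\sbm{\cU\\0}$, which has codimension at most $n$.

2. For positive definite $X$, the function
$\Psi_X:=\operatorname{tr}(XW)-\log\det(XW)-\dim\cE$ is nonnegative, and
$P[\Psi_X](\lambda)=\Psi_X(\lambda)+\cK(\lambda)$. As $\Psi_X(\lambda)=0$ for
$X=W(\lambda)^{-1}$, we get
\[
 \cK(\lambda)=\min_{X>0}P[\Psi_X](\lambda).
\]
The kernels $p_\sigma(r)=\sigma/(\sigma^2+r^2)$ satisfy
$\sigma p_\sigma\le\beta p_\beta$ and $\sigma p_\beta\le\beta p_\sigma$. Both
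claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:matrix}]
By the theorem of Treil and Volberg \cite{TV}, the Riesz projection is bounded
with respect to a matrix weight on $\R$ if and only if the weight satisfies the
matrix Muckenhoupt condition. Thus \eqref{eq:A2} is equivalent to $R_1<\infty$.

If \eqref{eq:ent} and \eqref{eq:A2} hold, then $N_1<\infty$ by Lemma
\ref{L:entropy}, and $M$ is finite by \eqref{eq:suff}. If $M$ is finite, then
\eqref{eq:nec} gives $R_1<\infty$, and also $N_\beta<\infty$ for large $\beta$.
Lemma \ref{L:entropy} now gives \eqref{eq:ent}. The independence of the two
conditions is shown in Example \ref{E:rational}.
\end{proof}

\subsection{The lower bound for trajectories}

\begin{proof}[Proof of Theorem \ref{T:speed}, assertion 1]
By assertion 2 of Lemma \ref{L:M} and density, $M(\tau)$ is the supremum of the
corresponding constants for the restrictions of $\varphi$ to finite-dimensional
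subspaces of $\cU$. So we may assume that $\dim\cU<\infty$. By the maximum
principle, $\varphi$ is then the orthogonal sum of a unitary constant and a
function with strictly contractive values. The unitary constant does not
contribute to $E_u$, so we may assume that $\|\varphi(1)\|<1$ and
$\dim\cY\le n$.

By \eqref{eq:submult} we have $M(t)\le e^{L(t+1)}$. This settles the case
$1\le\tau\le n$. By \eqref{eq:nec} it also gives $N_{2L}\le6e^L\le e^{3L}$.
Lemma \ref{L:entropy} yields $\cK_{2L}\le6nL$, and then
\[
 \log N_\sigma\le\tfrac12\cK_\sigma\le\frac{6nL^2}\sigma,
 \qquad0<\sigma\le2L .
\]
For $\tau\ge n$ we take $\sigma=2L\sqrt{n/\tau}$ in \eqref{eq:boot} and obtain
\[
 \log M(\tau)\le\log9+L+\frac{\sqrt{\tau/n}}{8L}+5L\sqrt{n\tau}
 \le9L\sqrt{n\tau}.\qedhere
\]
\end{proof}

\begin{ex}
With infinitely many outputs there is no improvement on exponential decay, even
for a single input. Let $\cU=\C$, $\cY=L^2(0,\infty)$, and let $\varphi(\mu)$
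be the function $r\mapsto\sqrt{2L}\,e^{-(L+\mu)r}$. Then
$K_c(\mu,\lambda)=1/(2L+\mu+\overline\lambda)$. So $\cH_c$ is the Hardy space
of the half-plane $\re\mu>-L$, and $M(\tau)=e^{L\tau}$.
\end{ex}

\subsection{Sharpness}

We prescribe the loss $1-\varphi\varphi^*=FF^*$ on the imaginary axis, taking
for $F$ a weakly coupled chain of $n$ copies of a scalar outer function. Far
from the axis the coupling is negligible, so that $M(1)$ stays bounded as $n$
grows. Near the axis the effects of the $n$ copies multiply.

\begin{proof}[Proof of Theorem \ref{T:speed}, assertion 2]
Put $\ell:=L/13\ge1$.

\emph{Step 1: the construction.} Let $I_j:=[4j\ell,4j\ell+2^{-j}]$ for
$j\ge1$, and let $\theta$ be an outer function with
\[
 \log|\theta(i\omega)|=-\pi\ell^2\sum_{j\ge1}2^j\,1_{I_j}(\omega).
\]
Thus $-\log|\theta(\sigma+i\omega)|$ is $\ell^2$ times the sum over $j$ of the
means of $p_\sigma(\omega-\cdot)$ on $I_j$. The gaps between the intervals are
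longer than $3\ell$, and $2\sum_{k\ge0}(1+9k^2)^{-1}<3$. Also $|I_j|\to0$.
Hence
\begin{equation}\label{eq:theta}
 |\theta(\ell+i\omega)|\ge e^{-3\ell}\quad(\omega\in\R),\qquad
 \inf_{\omega}|\theta(\sigma+i\omega)|\le e^{-\ell^2/\sigma}\quad(\sigma>0).
\end{equation}
Let $J$ be the nilpotent $n\times n$ Jordan block, and set
\[
 \varepsilon:=\tfrac12e^{-3\ell},\qquad F:=\tfrac12(\theta-\varepsilon J).
\]
Since $\|F\|\le3/4$, spectral factorization \cite{WM} provides a bounded
analytic $n\times n$ function $\varphi$ with $\varphi\varphi^*=1-FF^*$ almost
everywhere on $i\R$. The row $\bbm{\varphi&F}$ is a Schur function, so
\begin{equation}\label{eq:row}
 1-\varphi(\lambda)\varphi(\lambda)^*\ge F(\lambda)F(\lambda)^*>0,
 \qquad\lambda\in\cplus .
\end{equation}

\emph{Step 2: a formula for $N$.} Put $\Gamma:=\sbm{1&0\\ \varphi&F}$, so that
$W=\Gamma\Gamma^*$ on $i\R$. Suppose that $f\in L^2_-$ and
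$\Pi_\lambda f=k_\lambda\xi$. The function with transform
$\Gamma(-\overline s)^*\widehat f(s)$ lies in $L^2_-$ and has $L^2$ norm $[f]$.
Its image under $\Pi_\lambda$ is $k_\lambda\Gamma(\lambda)^*\xi$. Hence
$G(\lambda)\ge\Gamma(\lambda)\Gamma(\lambda)^*$.

Since $\det\Gamma=(\theta/2)^n$ is outer, \eqref{eq:szego} shows that these two
positive definite matrices have the same determinant. They are therefore equal.
Moreover,
\[
 \Gamma^{-1}W\Gamma^{-*}=\bbm{1&0\\0&F^{-1}(1-\varphi\varphi^*)F^{-*}}
 \quad\text{on }\cplus .
\]
From \eqref{eq:NG} and \eqref{eq:row} we conclude that
\begin{equation}\label{eq:NF}
 N(\lambda)=\big\|F(\lambda)^{-1}
 \big(1-\varphi(\lambda)\varphi(\lambda)^*\big)^{1/2}\big\| .
\end{equation}

\emph{Step 3: the bound for $M(1)$.} On the line $\re\lambda=\ell$ we have
$\|F^{-1}\|\le2/(|\theta|-\varepsilon)\le4e^{3\ell}$. Hence
$N_\ell\le4e^{3\ell}$. The least eigenvalue of $W$ is $1-\|\varphi\|$, so
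\eqref{eq:row} gives
\begin{equation}\label{eq:Wline}
 \tfrac1{32}e^{-6\ell}\le W(\ell+i\omega)\le2 .
\end{equation}
Thus $R_\ell\le8e^{3\ell}$. By \eqref{eq:suff},
$M(1)\le288\,e^{7\ell}\le e^{13\ell}=e^L$.

\emph{Step 4: a lower bound for $N_\sigma$.} Let $0<\sigma\le\ell/20$. Since
$p_\sigma\ge(\sigma/\ell)p_\ell$, it follows from \eqref{eq:Wline} that
\[
 1-\|\varphi(\sigma+i\omega)\|^2\ge1-\|\varphi(\sigma+i\omega)\|
 \ge\frac{\sigma e^{-6\ell}}{32\ell}=\frac{\sigma\varepsilon^2}{8\ell}.
\]
A corner entry of $F^{-1}$ equals $2\varepsilon^{n-1}\theta^{-n}$, and
$\varepsilon\ge e^{-4\ell}$. So \eqref{eq:NF} and \eqref{eq:theta} give
\begin{equation}\label{eq:Nlow}
 \log N_\sigma\ge\frac{n\ell^2}\sigma-4n\ell-\frac12\log\frac{2\ell}\sigma
 \ge\frac{n\ell^2}{2\sigma}.
\end{equation}

\emph{Step 5: a lower bound for $M(\tau)$.} Put $a:=117$. By assertion 1,
$\log M(t)\le a\ell\sqrt{nt}$ for $t\ge1$. Let $\tau\ge\tau_0:=1600a^2n$ and
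$\sigma:=2a\ell\sqrt{n/\tau}$. Then $\sigma\le\ell/20$, and
$M(t)\le e^{\sigma t/2}$ for $t\ge\tau$. Splitting the integral in
\eqref{eq:nec} at $\tau$, we find that $N_\sigma\le3M(\tau)+6\le9M(\tau)$. By
\eqref{eq:Nlow},
\[
 \log M(\tau)\ge\frac{\ell\sqrt{n\tau}}{4a}-\log9
 \ge\frac{\ell\sqrt{n\tau}}{8a},\qquad\tau\ge\tau_0 .
\]
For $1\le\tau\le\tau_0$, the inequality \eqref{eq:submult} gives
\[
 \log M(\tau)\ge\frac\tau{2\tau_0}\log M(\tau_0)\ge\frac{\ell\tau}{640a^2}.
\]
The assertion follows with $c=1/(13\cdot640a^2)$.
\end{proof}

\section{Scalar functions and comparison with the disk}\label{S:scalar}

In this section $\varphi$ is scalar and $|\varphi(1)|<1$. Lemma
\ref{L:entropy} then gives
\begin{equation}\label{eq:scalarK}
 2\log N(\lambda)=\cK(\lambda)
 =P[h](\lambda)+\log\big(1-|\varphi(\lambda)|^2\big)\ge0 .
\end{equation}

\subsection{The exact asymptotic rate}

The lower estimate in the next proof is a Tauberian argument of Kohlbecker's
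type \cite{Ko}.

\begin{proof}[Proof of Theorem \ref{T:scalar}, assertion 1]
By Theorem \ref{T:matrix} and Lemma \ref{L:entropy}, the function
$\sigma\cK_\sigma$ is finite and nondecreasing. So $\kappa$ exists, and
$\cK_\sigma\ge\kappa/\sigma$. Put $\gamma:=\sqrt{2\kappa}$. Taking
$\sigma=a/\sqrt\tau$ in \eqref{eq:boot}, we get
\[
 \limsup_{\tau\to\infty}\frac{\log M(\tau)}{\sqrt\tau}
 \le\inf_{a>0}\Big(a+\frac\kappa{2a}\Big)=\gamma .
\]

For the converse we may assume that $\gamma>0$. By \eqref{eq:nec} and
\eqref{eq:scalarK},
\begin{equation}\label{eq:taub}
 e^{\gamma^2/(4\sigma)}\le3\sigma\int_0^\infty e^{-\sigma t}M(t)\ud t .
\end{equation}
Fix $0<\delta<\gamma/2$ and put $t_\pm:=(\gamma/2\pm\delta)^2/\sigma^2$. Choose
$\eta>0$ so that $\eta r\le\frac12(r-\gamma/2)^2$ whenever $r\ge0$ and
$|r-\gamma/2|\ge\delta$. By the upper estimate,
$M(t)\le Ce^{(\gamma+\eta)\sqrt t}$ for all $t>0$. The substitution
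$t=r^2/\sigma^2$ shows that the complement of $[t_-,t_+]$ contributes at most
\[
 \frac{6C}\sigma\,e^{\gamma^2/(4\sigma)}
 \int_{r\ge0,\ |r-\gamma/2|\ge\delta}r\,e^{-(r-\gamma/2)^2/(2\sigma)}\ud r
 =o\big(e^{\gamma^2/(4\sigma)}\big),\qquad\sigma\downarrow0,
\]
to the right-hand side of \eqref{eq:taub}. The interval $[t_-,t_+]$ contributes
at most $3e^{-\sigma t_-}M(t_+)$. For all small $\sigma$, therefore,
\[
 \log M(t_+)\ge
 \frac{\gamma^2/4+(\gamma/2-\delta)^2}{\gamma/2+\delta}\,\sqrt{t_+}-\log6 .
\]
Every large $\tau$ is of the form $t_+$, and the fraction tends to $\gamma$ as
$\delta\to0$. This proves the limit formula.

The function $\varphi=0$ has $\kappa=0$, and the example in Theorem
\ref{T:speed} with $n=1$ has $\kappa>0$. Replacing $\varphi(\mu)$ by
$\varphi(a\mu)$ replaces $M(\tau)$ by $M(\tau/a)$, so every positive value
occurs.
\end{proof}

\subsection{The domain of the main operator}

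We need two formulas from \cite[Thm~4.10, Cor.~4.15]{BKSZ}, in which $C_c$ is
the observation operator of the model:
\begin{align}
 (A_cx)(\mu)&=-\mu x(\mu)-\tphi(\mu)C_cx,&&x\in\dom A_c,\label{eq:Ac}\\
 \big((\alpha-A_c)^{-1}z\big)(\mu)
 &=\frac{z(\mu)-\tphi(\mu)C_c(\alpha-A_c)^{-1}z}{\alpha+\mu},&&z\in\cH_c .
 \label{eq:res}
\end{align}
We also use Sarason's formula \cite{Sa86,Sa94}: under the conditions of Theorem
\ref{T:disk},
\[
 1+\|\widetilde\phi\|^2_{\mathrm H_c}
 =\exp\Big(-\int\log(1-|\phi|^2)\ud m\Big).
\]

\begin{proof}[Proof of Theorem \ref{T:scalar}, assertion 2]
If the model is conservative, then $\int h=\infty$. In this case
\cite[Lemma~4.16, Thm~4.17]{BKSZ} give $\tphi\notin\cH_c$ and equality in
\eqref{eq:dom}. If $\varphi=0$, then $h=0$ and equality in \eqref{eq:dom}
follows from \eqref{eq:res}. Assume from now on that $\varphi\ne0$ and that the
model is not conservative.

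For $\alpha>0$, put $q_\alpha(\mu):=\alpha\tphi(\mu)/(\alpha+\mu)$. We transfer
Sarason's formula by the unitary map of \cite[Prop.~6.3]{BKSZ}. This shows that
$q_\alpha\in\cH_c$ and
\begin{equation}\label{eq:q}
 \|q_\alpha\|^2=\frac\alpha2\big(e^{P[h](\alpha)}-1\big)
 \longrightarrow\frac1{2\pi}\int_\R h\ud\omega,\qquad\alpha\to\infty,
\end{equation}
where the limit follows from monotone convergence of $\alpha P[h](\alpha)$.
Also, $q_\alpha\to\tphi$ pointwise. So if $\int h<\infty$, then
$\tphi\in\cH_c$ by weak compactness.

Suppose that $\tphi\in\cH_c$. By \eqref{eq:res},
$\alpha(\alpha-A_c)^{-1}\tphi=c_\alpha q_\alpha$ with nonzero constants
$c_\alpha$. The left-hand side tends to $\tphi$ in norm. Evaluation at a point
where $\tphi\ne0$ shows that $c_\alpha\to1$. Hence $q_\alpha\to\tphi$ in norm,
and \eqref{eq:q} gives $\int h=2\pi\|\tphi\|^2<\infty$. We also see that
$q_1\in\dom A_c$. Given $x\in\cD$, choose $y$ so that
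$z:=(1+\mu)x+\tphi y\in\cH_c$. By \eqref{eq:res}, $x-(1-A_c)^{-1}z$ is a
multiple of $q_1$, and so $x\in\dom A_c$. Thus equality holds in
\eqref{eq:dom}.

Finally, suppose that equality holds in \eqref{eq:dom}. Since
$\mu q_1-\tphi=-q_1$, we have $q_1\in\cD=\dom A_c$. By \eqref{eq:Ac}, the
nonzero element $(1-A_c)q_1$ of $\cH_c$ is a multiple of $\tphi$. Hence
$\tphi\in\cH_c$.
\end{proof}

The number $\|\tphi\|^2=\frac1{2\pi}\int h$ is the entropy at infinity which is
used in $H^\infty$ control \cite{MG}. For a constant $\varphi$ with
$0<|\varphi|<1$, the inclusion \eqref{eq:dom} is strict. The restriction to
$y=0$ in the example on constant functions in \cite[\S4.4]{BKSZ} is therefore
necessary.

\subsection{Examples}

Conservativity depends only on the boundary modulus of $\varphi$. The next
result identifies the weakest condition on this modulus which makes $M$ finite.
The sufficiency can also be deduced from \cite{LS}.

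\begin{prop}\label{P:modulus}
If $\sup_{|I|=1}\int_Ih<\infty$, then $M$ is finite. Otherwise the function
$e^{-\mu}\varphi(\mu)$, which has the same boundary modulus, satisfies
\eqref{eq:A2} but not \eqref{eq:ent}.
\end{prop}

\begin{proof}
The condition on $h$ says that $P[h]$ is bounded on the line $\re\lambda=1$. If
$P[h]\le C$ there, then \eqref{eq:scalarK} gives $\cK_1\le C$ and
$1-|\varphi(1+i\omega)|^2\ge e^{-C}$. So $W$ and $W^{-1}$ are bounded on the
line, and Theorem \ref{T:matrix} applies. The modulus of $e^{-\mu}\varphi$ on
the line is at most $1/e$. For this function \eqref{eq:A2} therefore always
holds, and $\cK-P[h]$ is bounded on the line.
\end{proof}

\begin{ex}\label{E:rational}
Let $\varphi(\mu)=\mu/(\mu+1)$. Then $h(\omega)=\log(1+\omega^2)$, so the model
is not conservative. From \eqref{eq:scalarK} we get
$N(\lambda)^2=1+2\re\lambda$, and thus \eqref{eq:ent} holds. If $M$ were
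finite, then $N_\beta$ would be bounded as $\beta\to\infty$, by \eqref{eq:nec}
and \eqref{eq:submult}. Hence $M=\infty$ and \eqref{eq:A2} fails. By
Proposition \ref{P:modulus}, the function $e^{-\mu}\mu/(\mu+1)$ satisfies
\eqref{eq:A2} but not \eqref{eq:ent}.
\end{ex}

In the last two examples $\varphi=(Z-1)/(Z+1)$, where $\re Z>0$. Then
$1-|\varphi|^2=4\re Z/|Z+1|^2$. Since $Z+1$ is outer,
\begin{equation}\label{eq:KZ}
 \cK(\lambda)=\log\re Z(\lambda)-P[\log\re Z](\lambda).
\end{equation}

\begin{ex}\label{E:sqrt}
Let $Z(\mu)=\sqrt\mu+1/\mu$. Then
$P[\log\re Z](\lambda)=\frac12\log(|\lambda|/2)$. On the line $\re\mu=1$, both
$\re Z$ and $|Z+1|$ are comparable to $|\mu|^{1/2}$. So \eqref{eq:ent} holds.
On this line we also have $|1-\varphi|^2\le1-|\varphi|^2$. The quadratic form
of $W(1+i\omega)$, which is $(1-|\varphi|^2)|u|^2+|v+\varphi u|^2$, is
therefore comparable to
\[
 (1+|\omega|)^{-1/2}|u|^2+|u+v|^2 .
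\]
Both coefficients are scalar Muckenhoupt weights, so $R_1<\infty$ and $M$ is
finite.

Here $h(\omega)\to\infty$ as $|\omega|\to\infty$, so the condition of
Proposition \ref{P:modulus} fails. Also $N(\sigma)\to\infty$ as
$\sigma\downarrow0$, so not every bounded analytic function is a multiplier of
$\cH_c$.
\end{ex}

\begin{ex}\label{E:cantor}
We use an invariant $A_\infty$ weight, in the sense of \cite{TVZ}, which
violates the Muckenhoupt condition at large scales. Let $\mathcal C$ be the
middle-third Cantor set, and put
\[
 \Lambda:=\bigcup_{k\ge0}3^k\mathcal C,\qquad d(\omega):=\dist(\omega,\Lambda).
\]
Choose $Z$ with $\re Z=P[\sqrt d\,]$.

We first show that $N$ is bounded on $\cplus$. Let $\lambda=\sigma+i\omega$ and
$\rho:=\sigma+d(\omega)$. From $d(r)\le d(\omega)+|r-\omega|$ we get
$\re Z(\lambda)\le C\sqrt\rho$.

For every interval $I$ and $0<\eta\le1$, the set $\Lambda\cap3I$ can be covered
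by $O(\eta^{-\log2/\log3})$ intervals of length $\eta|I|$. So the subset of $I$
where $d<\eta|I|$ has measure $O(\eta^{1-\log2/\log3}|I|)$. Consequently the
mean of $\log^+(|I|/d)$ over $I$ is bounded, uniformly in $I$.

Now let $I$ be centered at $\omega$, with $|I|\ge2\sigma$. If $|I|\ge\rho/2$,
then the preceding estimate bounds the mean of $\log^+(\rho/d)$ over $I$. If
$|I|<\rho/2$, then $d(\omega)>3\rho/4$, so $d\ge\rho/2$ on $I$ and the mean is
again bounded. The Poisson kernel at $\lambda$ is dominated by a constant times
$\sum_{k\ge1}2^{-k}|J_k|^{-1}1_{J_k}$, where $J_k$ is centered at $\omega$ and
has length $2^k\sigma$. Hence $P[\log d](\lambda)\ge\log\rho-C$. By
\eqref{eq:KZ}, $\cK$ is bounded on $\cplus$, and so is $N$. Jensen's inequality
shows in addition that $\re Z(\lambda)$ is comparable to $\sqrt\rho$.

Suppose that $M(1)<\infty$. For $\eta>0$, let
$\varphi_\eta:=(\eta Z-1)/(\eta Z+1)$. The kernel associated with
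$\varphi_\eta$ is $m(\mu)K_c(\mu,\lambda)\overline{m(\lambda)}$, where
$m=\sqrt\eta\,(\widetilde Z+1)/(\eta\widetilde Z+1)$. Multiplication by $m$ is
thus unitary between the two state spaces, and it commutes with
$e^{-\tau\mu}$. So all $\varphi_\eta$ have the same function $M$. By
\eqref{eq:nec}, their constants $R_1$ are uniformly bounded.

Apply \eqref{eq:R} to scalar functions times the vector $\sbm{1\\1}$. Since
$2+2\re\varphi_\eta=4\eta\re\big(Z/(\eta Z+1)\big)$, the Riesz projection is
uniformly bounded with respect to the weights $\re\big(Z/(\eta Z+1)\big)$ on
the line $\re\mu=1$. By \cite{HMW}, these weights satisfy the scalar
Muckenhoupt condition uniformly. Letting $\eta\to0$, we find that
$\re Z(1+i\omega)$ satisfies it, and hence so does $(1+d)^{1/2}$.

On $[0,3^k]$, however, the mean of $(1+d)^{1/2}$ is at least a constant times
$3^{k/2}$, because of the middle gap. The mean of $(1+d)^{-1/2}$ is at least a
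constant times $(2/3)^k$, because $d\le1$ on $2^k$ disjoint unit intervals. The
product tends to infinity, which is a contradiction. Thus $M(\tau)=\infty$ for
all $\tau>0$.
\end{ex}

\begin{proof}[Proof of Theorem \ref{T:scalar}, assertion 3]
If $\tphi\in\cH_c$, then $\int h<\infty$, and $M$ is finite by Proposition
\ref{P:modulus}. The constant $\varphi=1/2$ shows that the converse fails. If
$M$ is finite, then $P[h](1)<\infty$ by \eqref{eq:ent}, so the model is not
conservative. Examples \ref{E:rational} and \ref{E:cantor} give the remaining
claims.
\end{proof}

\section{Final remarks}

For scalar $\varphi$ with $|\varphi(1)|<1$, the single dichotomy of Theorem
\ref{T:disk} is replaced by the following scale. Each line implies the next.
The constant $1/2$ and Examples \ref{E:sqrt} and \ref{E:rational} show that no
implication can be reversed.

\medskip
\begin{center}
\begin{tabular}{ll}
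\emph{Property}&\emph{Necessary and sufficient condition}\\[3pt]
$\tphi\in\cH_c$&$\int h\ud\omega<\infty$\\[2pt]
$M$ is finite for $\varphi$ and for $e^{-\mu}\varphi$
 &$\sup_{|I|=1}\int_Ih\ud\omega<\infty$\\[2pt]
$M$ is finite&\eqref{eq:ent} and \eqref{eq:A2}\\[2pt]
The model is not conservative&$\int h\,(1+\omega^2)^{-1}\ud\omega<\infty$
\end{tabular}
\end{center}
\medskip

\noindent The inclusion \eqref{eq:dom} is strict exactly when the last line
holds and the first fails.

Replacing $\varphi$ by $\tphi$ gives the corresponding results for right shifts
on the state space $\cH_o$ of the observable model in \cite{BKSZ}. The
conditions \eqref{eq:ent} and \eqref{eq:A2} are unchanged by this replacement.
For the matrix functions of Theorem \ref{T:matrix}, therefore, $\cH_o$ is
invariant under right shifts if and only if $\cH_c$ is.

We have not optimized the numerical constants in Theorem \ref{T:speed}. For
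infinite-dimensional coefficient spaces, Theorem \ref{T:crit} is a criterion in
terms of operator norms, and we do not claim a version of Theorem
\ref{T:matrix} there. We have also not decided whether
$\tau^{-1/2}\log M(\tau)$ must converge when $1<\dim\cY<\infty$.

\end{document}
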